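# A convex, smooth and exact penalty function for convex programming problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Exact penalty functions that preserve convexity are usually nondifferentiable, while differentiable ones of Fletcher type can turn a convex program into a nonconvex one. We construct a penalty function that is convex, exact, and has a Lipschitz gradient. It applies to every convex program whose data have locally Lipschitz third derivatives and which has a solution, with a Lagrange multiplier, in a known ball. Its value at a point is obtained from the values and gradients of the data at that point, by solving one convex subproblem with linearized data. For bound constraints it is explicit. Neither strong convexity nor linear independence of constraint gradients is needed. We also prove that the fourth-order bound on the data is sharp. If only a Hölder bound of exponent below one is given for the third derivatives, then no formula that reads the data at one point and commutes with adding constants has these properties with a uniform Lipschitz constant. This holds for any number of added variables, provided they are bounded at the minimizers.

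**MSC2010:** 90C25, 90C30

## INTRODUCTION

We study the problem

$$
\begin{cases}\min & f(x)\\ \text{s.t.} & F_j(x)=0\quad \forall j\in E,\\ & g_l(x)\le 0\quad \forall l\in I,\qquad x\in C,\end{cases}\tag{P}
$$

where $E$ and $I$ are finite index sets and $C\subseteq\mathbb R^n$ is closed and convex, for example a box or $\mathbb R^n$. We call (P) convex if $f$ and the $g_l$ are convex and the $F_j$ are affine.

Exact penalization aims to replace (P) by one problem that a standard unconstrained method can solve. Three representative functions are

$$P_\sigma(x)=f(x)+\sigma V(x),\qquad V(x)=\max_{j,l}\{0,\ |F_j(x)|,\ g_l(x)\},\tag{1}$$

$$f(x)+\frac{\Delta(x)}{\varepsilon}+\sigma\varepsilon,\qquad \Delta(x)=\sum_jF_j(x)^2+\sum_l\max(0,g_l(x))^2,\tag{2}$$

$$\min_{z\in C}\Big\{f(x)+\nabla f(x)^T(z-x)+\frac{|z-x|^2}{2\gamma}\Big\}\qquad(E=I=\emptyset).\tag{3}$$

Each has a drawback. Function (1) preserves convexity and is exact under mild conditions [1], but it is nonsmooth. This is unavoidable for convex penalty terms of the classical kind [2].

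Function (2) is the basic form of the penalty of Huyer and Neumaier [3]. Ma [4] developed this approach in search of a function that is smooth, exact and *simple*, that is, free of derivatives of the data. These functions are singular at $\varepsilon=0$, where the solutions lie. Dolgopolik [5] showed that minimizing (2) over $\varepsilon$ returns the nonsmooth function $f+2\sqrt{\sigma\Delta}$.

Function (3) is the forward–backward envelope [6, 7]. It is a relative of the differentiable exact penalty functions of Fletcher [8], Glad and Polak [9], and Di Pillo and Grippo [10]; see [11, 12] for recent work. For nonlinear constraints, such functions normally need a nondegeneracy condition on the constraint gradients. They also lose convexity. For small $\gamma$, (3) is convex when $f$ is a convex quadratic [6, 7], but for $f(x)=x+x^4$ it is nonconvex for every small $\gamma$ (Example 2). The global guarantees of smooth convex minimization then no longer apply directly.

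The Moreau envelope [13] of (1) is convex, smooth and exact. However, each of its values requires solving a nonlinear program with the original data.

We therefore ask whether local information suffices for a penalty function that is convex, smooth and exact. We prove the following.

* **It suffices for data with locally Lipschitz third derivatives.** Suppose that a convex program has a solution with a Lagrange multiplier in a known ball. Theorems 1 and 2 give a convex exact penalty function with Lipschitz gradient, evaluated from first derivatives. For given bounds on the data and the multiplier, the Lipschitz constant grows only logarithmically with the number of constraints.
* **The order four is sharp.** Among local formulas with uniform constants (Definition 1), a Hölder bound of exponent $\beta<1$ on the third derivatives does not suffice. This holds for two variables, one linear inequality, and any number of added variables. The dependence of our Lipschitz constant on the radius of the ball is optimal up to a logarithm (Theorem 4).

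We know of no earlier penalty function, computed from finitely many derivatives, that has been shown to be convex, differentiable and exact for such a class of nonquadratic programs. Our function is not simple, and Remark 2 shows that no local formula with these properties can be.

Several ingredients are borrowed. A quotient of the type in (2), and the use of one scalar for both penalization and smoothing, come from [3, 4]. Weights that vanish on the boundary of a region were used by Di Pillo and Grippo to control level sets. Entropic smoothing of a maximum is classical [14]. Inequality (8) below is a form of Glaeser's inequality [15], and Nesterov [16] used the same kind of estimate to convexify Taylor polynomials. The new point is that a strictly concave weight makes a regularized linearization convex *jointly in the base point and the step*.

## A CONVEX, SMOOTH AND EXACT PENALTY FUNCTION

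Let $|\cdot|$ be the Euclidean norm and $B_r=\{x:|x|<r\}$. List the functions

$$f,\qquad f\pm\sigma F_j\ (j\in E),\qquad f+\sigma g_l\ (l\in I)$$

as $h_1,\dots,h_m$. Then $m=1+2|E|+|I|$ and $P_\sigma=\max_ih_i$. We make three assumptions.

**(A1)** (P) is convex and its data have locally Lipschitz third derivatives. Data of class $C^4$ suffice.

**(A2)** (P) has a solution $x^*$ with $|x^*|\le R/4$ and a Lagrange multiplier $\lambda$. That is, $\lambda_l\ge0$ and $\lambda_lg_l(x^*)=0$ for $l\in I$, and the Lagrangian $h^*=f+\sum_j\lambda_jF_j+\sum_l\lambda_lg_l$ satisfies
$$\nabla h^*(x^*)^T(z-x^*)\ge0\quad\forall z\in C.$$

**(A3)** $\sigma>\|\lambda\|_1$, $\rho>0$ and $\rho\ge5(L+KR^2)$, where for all $i$ and all $x,x'\in B_{2R}$,
$$\|D^2h_i(x)\|\le L,\qquad\|D^3h_i(x)-D^3h_i(x')\|\le K|x-x'|.\tag{4}$$

Write $f^*=f(x^*)$. By convexity $h^*\ge f^*$ on $C$. Also $h^*\le f+\|\lambda\|_1V$. Hence

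$$P_\sigma(z)-f^*\ge(\sigma-\|\lambda\|_1)V(z)\quad\forall z\in C.\tag{5}$$

For $x\in B_R$ and $z\in\mathbb R^n$ put

$$\omega(x)=1-\frac{|x|^2}{R^2},\qquad\varepsilon(x,z)=\frac{\rho|z-x|^2}{\omega(x)},\qquad a_i(x,z)=h_i(x)+\nabla h_i(x)^T(z-x).$$

Let $\theta=2+\ln m$. The penalty function is

$$\boxed{\ \Phi(x)=\min_{z\in C}\Psi(x,z),\qquad\Psi=2\varepsilon+\frac{\varepsilon}{\theta}\ln\sum_{i=1}^m\exp\frac{\theta a_i}{\varepsilon},\ }\tag{6}$$

with $\Psi(x,x)=P_\sigma(x)$.

For a probability vector $p\in\mathbb R^m$, let $H(p)=-\sum_ip_i\ln p_i\in[0,\ln m]$. The usual dual formula for the logarithm of a sum of exponentials gives

$$\Psi=\max_p\Big\{\sum_ip_i(a_i+\varepsilon)+\Big(1+\frac{H(p)}\theta\Big)\varepsilon\Big\},\qquad 2\varepsilon\le\Psi-\max_ia_i\le3\varepsilon.\tag{7}$$

For $\varepsilon>0$, the maximizing $p_i$ is proportional to $\exp(\theta a_i/\varepsilon)$. By (7), $\Psi(x,\cdot)$ is strongly convex, so the minimum in (6) is attained at a unique point $z(x)$.

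**Lemma 1** *Let $h$ be convex on $B_{2R}$ and satisfy (4). Let $\rho>0$, $\rho\ge5(L+KR^2)$, and $a(x,z)=h(x)+\nabla h(x)^T(z-x)$. Then $\varepsilon$ and $a+\varepsilon$ are convex on $B_R\times\mathbb R^n$.*

*Proof:* Put $\Lambda=\rho/5$. Fix $x\in B_R$ and $u,v\in\mathbb R^n$, and let $A=(D^2h(x)[v,v])^{1/2}\le\sqrt\Lambda\,|v|$. We first show that

$$|D^3h(x)[v,v,u]|\le\frac32\sqrt\Lambda\,A\,\frac{|u||v|}R.\tag{8}$$

We may assume $|u|=1$ and $v\neq0$. For $0<t\le R$, convexity and Taylor's formula give

$$0\le D^2h(x\pm tu)[v,v]\le A^2\pm tD^3h(x)[v,v,u]+\tfrac12Kt^2|v|^2.$$

Thus $|D^3h(x)[v,v,u]|\le A^2/t+Kt|v|^2/2$. If $A=0$, let $t\to0$. Otherwise take $t=RA/(\sqrt\Lambda|v|)\le R$ and use $KR^2\le\Lambda$. This proves (8).

Now use the coordinates $(x,u)$, where $u=z-x$. Primes denote derivatives in a direction $(v,k)$. We have $\omega'=-2x^Tv/R^2$ and $\omega''=-2|v|^2/R^2$. Set

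$$e=k-\frac{\omega'}{\omega}u,\qquad b=\frac{|u||v|}{R\omega}.$$

Then $|k|\le|e|+2b$, and direct differentiation gives

$$\varepsilon''=2\rho\Big(\frac{|e|^2}{\omega}+b^2\Big)\ge10\Lambda(|e|^2+b^2).\tag{9}$$

Moreover,

$$a''=A^2+2D^2h(x)[v,k]+D^3h(x)[v,v,u].$$

The Cauchy–Schwarz inequality for the form $D^2h(x)$ gives $|D^2h(x)[v,k]|\le A\sqrt\Lambda|k|$. Together with (8) and $\omega\le1$, this yields

$$a''\ge A^2-A\sqrt\Lambda\Big(2|e|+\frac{11}2b\Big)\ge-\frac\Lambda4\Big(2|e|+\frac{11}2b\Big)^2\ge-9\Lambda(|e|^2+b^2).$$

Adding (9) shows that $(a+\varepsilon)''\ge0$. □

The term $b^2$ in (9) comes from the strict concavity of $\omega$. It is absent for a constant weight, as in (3).

**Lemma 2** *Assume (A1)–(A3) and put $M=350\,\theta\rho$. For each $z\in B_{2R}$, the function $\Psi(\cdot,z)-\frac M2|\cdot|^2$ is differentiable and concave on $B_{R/2}$.*

*Proof:* Fix $z$ and let $x\in B_{R/2}$ with $u=z-x\ne0$. Differentiate with respect to $x$ along a unit vector $v$. In the notation of Lemma 1, $k=-v$. We have $|u|\le3R$, $\omega\ge3/4$ and $|\omega'|\le1/R$. Hence $|e|\le5$ and $b\le4$, and

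$$0\le\varepsilon''\le99\rho,\qquad|\varepsilon'|\le\varepsilon\Big(\frac2{|u|}+\frac4{3R}\Big)\le\frac{6\varepsilon}{|u|}.$$

By (4) and (8),

$$|a_i'|=|D^2h_i[v,u]|\le\frac\rho5|u|,\qquad a_i''=D^3h_i[v,v,u]-D^2h_i[v,v]\le\rho.\tag{10}$$

Let $p$ be the maximizer in (7). Differentiating (6) gives

$$\Psi'=\sum_ip_ia_i'+\Big(2+\frac{H(p)}\theta\Big)\varepsilon',\tag{11}$$

$$\Psi''=\sum_ip_ia_i''+\Big(2+\frac{H(p)}\theta\Big)\varepsilon''+\frac\theta\varepsilon\operatorname{Var}_p\Big(a_i'-\frac{\varepsilon'}\theta\ln p_i\Big),$$

where $\operatorname{Var}_p$ is the variance when $i$ has distribution $p$.

We have $\sum_ip_i\ln^2p_i\le2\theta^2$. Indeed, the terms with $p_i\ge\exp(-\theta)$ contribute at most $\theta^2$. Since $t\ln^2t$ increases on $(0,\exp(-2)]$, the other terms contribute at most $m\exp(-\theta)\theta^2\le\theta^2$.

The variance is therefore at most $2\rho^2|u|^2/25+4(\varepsilon')^2$. Since $\rho\le\varepsilon/|u|^2\le4\rho/3$ and $\theta\ge2$, we obtain

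$$\Psi''\le\rho+297\rho+\theta\rho\Big(\frac2{25}+192\Big)\le M.$$

It remains to treat the point $x=z$. Near it, $a_i=h_i(z)+O(|u|^2)$. By (7), $\Psi(x,z)=P_\sigma(z)+O(|u|^2)$, so $\Psi(\cdot,z)$ is differentiable at $z$ with gradient zero. On a line through $z$, the function in the statement is concave on both sides of $z$ and differentiable at $z$. It is therefore concave on that line too. □

We can now prove the main theorem.

**Theorem 1** *Under (A1)–(A3), the following hold.*

*(i) $\Phi$ is convex on $B_R$.*

*(ii) $\min_{B_R}\Phi=f^*$, and for $x\in B_R$,*
$$x\text{ solves (P)}\iff\Phi(x)=f^*\iff\varepsilon(x,z(x))=0.$$

*(iii) For $x\in B_{R/2}$, the point $z=z(x)\in C$ satisfies*
$$f(z)-f^*\le\Phi(x)-f^*,\qquad V(z)\le\frac{\Phi(x)-f^*}{\sigma-\|\lambda\|_1}.$$

*(iv) On $B_{R/2}$, $\Phi$ is differentiable and $\nabla\Phi$ is Lipschitz with constant $350(2+\ln m)\rho$.*

*Proof:* (i) By Lemma 1 and (7), $\Psi$ is a maximum of jointly convex functions. Minimization over $z$ in the convex set $C$ preserves convexity.

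(ii) Give weight $|\lambda_j|/\sigma$ to $f+\sigma\operatorname{sign}(\lambda_j)F_j$, weight $\lambda_l/\sigma$ to $f+\sigma g_l$, and the remaining weight to $f$. This defines a probability vector $p^*$ with $\sum_ip_i^*h_i=h^*$.

The function $G=\sum_ip_i^*(a_i+\varepsilon)$ is convex by Lemma 1. At $(x^*,x^*)$ it has value $f^*$ and gradient $(0,\nabla h^*(x^*))$. By (A2), $G\ge f^*$ on $B_R\times C$. Hence (7) gives $\Psi\ge f^*+\varepsilon$ on that set.

On the other hand, $a_i(x,x^*)\le h_i(x^*)\le f^*$, so $\Psi(x,x^*)\le f^*+3\varepsilon(x,x^*)$. Therefore

$$\varepsilon(x,z(x))\le\Phi(x)-f^*\le3\varepsilon(x,x^*).\tag{12}$$

In particular, $\min\Phi=f^*$. If $x$ solves (P), then $\Phi(x)\le\Psi(x,x)=f^*$. If $\Phi(x)=f^*$, then $\varepsilon(x,z(x))=0$ by (12).

Finally, suppose $\varepsilon(x,z(x))=0$, that is, $z(x)=x$. The convex function $\max_ia_i(x,\cdot)$ differs from $\Psi(x,\cdot)$ by $O(|z-x|^2)$, so it has the same directional derivatives at $x$. Thus $x$ minimizes it over $C$. This function is a minorant of $P_\sigma$ and equals $P_\sigma$ at $x$. Hence $x$ minimizes $P_\sigma$ over $C$, and by (5) it solves (P).

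(iii) By (12), $|z(x)-x|\le\sqrt3\,|x-x^*|\le1.3R$, so $z(x)\in B_{2R}$. Then (4) gives $h_i(z)\le a_i+L|z-x|^2/2\le a_i+\varepsilon$. By (7),

$$P_\sigma(z(x))+\varepsilon(x,z(x))\le\Phi(x).\tag{13}$$

Both estimates follow from (13), (5) and $f\le P_\sigma$.

(iv) On $B_{R/2}$, $\Phi$ is the infimum of $\Psi(\cdot,z)$ over $z\in C\cap B_{2R}$. By Lemma 2, $\Phi-\frac M2|\cdot|^2$ is concave there. Since $\Phi$ is also convex, its mollifications have Hessians between $0$ and $M$ times the identity. Passing to the limit proves (iv). □

**Remark 1** The function $\Psi(\cdot,z(x))$ touches $\Phi$ from above at $x$. Hence, for $x\in B_{R/2}$ and $u=z(x)-x\ne0$, (11) gives

$$\nabla\Phi(x)=\sum_ip_i\nabla^2h_i(x)u-\frac{2\rho}{\omega}\Big(2+\frac{H(p)}\theta\Big)\Big(u-\frac{|u|^2}{R^2\omega}x\Big).\tag{14}$$

If $u=0$, then $\nabla\Phi(x)=0$. A gradient thus requires one Hessian–vector product with a Lagrangian. Third and fourth derivatives enter only through the bound on $\rho$. As in [4], the scalar $\varepsilon$ indicates optimality.

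## ALGORITHM

To apply unconstrained methods without safeguards, we extend the function to all of $\mathbb R^n$. Fix a convex $C^\infty$ function $\chi$ with $\chi(t)=0$ for $t\le-1$ and $\chi(t)=t$ for $t\ge1$. Put

$$\Gamma=3\rho R^2,\qquad Q(x)=\Phi(0)+\Gamma\Big(\frac{32|x|^2}{R^2}-4\Big),$$

$$\widehat\Phi(x)=\begin{cases}\Phi(x)+\Gamma\chi\big((Q(x)-\Phi(x))/\Gamma\big),&x\in B_{R/2},\\ Q(x),&\text{otherwise.}\end{cases}$$

**Algorithm 1**

*Step 1.* Choose $R,\sigma,\rho$ as in (A2) and (A3), and compute $\Phi(0)$.

*Step 2.* Apply a method for smooth convex minimization to $\widehat\Phi$, starting at $0$. No parameter is updated.

*Step 3.* From an approximate minimizer $x\in B_{R/2}$, return $z(x)$.

**Theorem 2** *Under (A1)–(A3), $\widehat\Phi$ is convex and coercive on $\mathbb R^n$. Its gradient is Lipschitz with constant $\widehat M=c_1\theta\rho$, where $c_1$ is an absolute constant. Its minimum is $f^*$. Every minimizer solves (P), and every solution with $|x|\le R/4$ is a minimizer.*

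*Proof:* By (12), $0\le\Phi-f^*\le\Gamma$ on $B_{R/2}$. If $|x|\le R/4$, then $Q-\Phi\le-\Gamma$, so $\widehat\Phi=\Phi$. If $3R^2/16\le|x|^2<R^2/4$, then $Q-\Phi\ge\Gamma$, so $\widehat\Phi=Q$. The two parts of the definition therefore agree on a shell. It follows that $\widehat\Phi$ is coercive and has a locally Lipschitz gradient.

Almost everywhere in $B_{R/2}$,

$$\nabla^2\widehat\Phi=(1-\chi')\nabla^2\Phi+\chi'\nabla^2Q+\frac{\chi''}{\Gamma}(\nabla Q-\nabla\Phi)(\nabla Q-\nabla\Phi)^T.$$

All three terms are positive semidefinite, and $\|\nabla^2Q\|=192\rho$. The last term vanishes unless $|x|^2<3R^2/16$. Such points are at distance at least $R/16$ from the boundary of $B_{R/2}$. At these points, convexity and $0\le\Phi-f^*\le\Gamma$ give $|\nabla\Phi|\le16\Gamma/R$, while $|\nabla Q|\le32\Gamma/R$. The last term is thus $O(\rho)$. This proves convexity and the Lipschitz bound.

Finally, $\widehat\Phi\ge\Phi$ on $B_{R/2}$, and $\widehat\Phi\ge f^*+4\Gamma$ outside it. The remaining claims follow from Theorem 1(ii). □

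**Corollary 1** *Assume (A1)–(A3) and let $0<\kappa\le\Gamma$. With the accelerated gradient method in Step 2, Algorithm 1 needs $O(R\sqrt{\theta\rho/\kappa})$ iterations to return $z\in C$ with*
$$f(z)-f^*\le\kappa,\qquad V(z)\le\frac{\kappa}{\sigma-\|\lambda\|_1}.$$

*Proof:* With step size $1/\widehat M$, that method satisfies $\widehat\Phi(x_k)-f^*\le2\widehat M|x^*|^2/(k+1)^2$ [17, Theorem 4.4]. Once this is at most $\kappa$, we have $x_k\in B_{R/2}$ and $\Phi(x_k)-f^*\le\kappa$. Apply Theorem 1(iii). □

Rates of this order are already known for specialized constrained methods. Here the rate follows from an unmodified unconstrained method. Other guarantees for smooth convex minimization transfer in the same way.

## LOCAL EXACTNESS PROPERTY WITHOUT CONVEXITY

Formula (6) also applies to nonconvex problems, as treated in [4], if the data are smooth enough. It then at most doubles the bound on negative curvature.

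**Theorem 3** *Let $C=\mathbb R^n$, and let the $h_i$ satisfy (4) without necessarily being convex. Suppose that on $B_{2R}$ we have $|\nabla h_i|\le L_0$, and that each $h_i+\frac\mu2|\cdot|^2$ is convex there, where $0\le\mu\le L$. Let $\rho>0$ and*
$$\rho\ge\max\{5(2L+KR^2),\ L_0/R\}.$$
*Then on $B_{R/2}$ the function $\Phi+\mu|\cdot|^2$ is convex, and $\nabla\Phi$ is Lipschitz with constant $350\,\theta\rho$. In that ball, $\Phi$ and $P_\sigma$ have the same stationary points and the same local minimizers.*

*Proof:* Let $\tilde a_i$ be the linearization of $h_i+\frac\mu2|\cdot|^2$. By Lemma 1, $\tilde a_i+\varepsilon$ is convex. With $u=z-x$,

$$a_i+2\varepsilon+\mu|x|^2=(\tilde a_i+\varepsilon)+\frac\mu2|x-u|^2+\Big(\varepsilon-\frac\mu2|u|^2\Big).$$

The last bracket is convex, because (9) and $|k|\le|e|+2b$ give $\varepsilon''\ge\frac25\rho|k|^2$. By (7), $\Phi+\mu|\cdot|^2$ is convex.

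Next, we have

$$P_\sigma(x)-L_0|u|+2\rho|u|^2\le\Psi(x,z),\qquad\Phi(x)\le P_\sigma(x).$$

Hence $|z(x)-x|\le R/2$, and (13) holds as before. Lemma 2 used convexity only in the bound $a_i''\le\rho$. This bound persists: (8), applied to $h_i+\frac\mu2|\cdot|^2$, bounds the third-order term in (10) by $0.9\rho$, and $L\le0.1\rho$. Since $2\mu\le M$, the Lipschitz bound and (14) follow as before.

If $u=z(x)-x\ne0$, then (14) and $|x^Tu|\le R^2/4$ give

$$\nabla\Phi(x)^Tu\le\Big(L-\frac83\rho\Big)|u|^2<0.$$

Thus $\nabla\Phi(x)=0$ if and only if $z(x)=x$. As in Theorem 1(ii), this means that $x$ minimizes $\max_ia_i(x,\cdot)$, which is stationarity for $P_\sigma$. At such a point, $\Phi(x)=P_\sigma(x)$.

The unique minimizer $z(x)$ depends continuously on $x$. The statement about local minimizers therefore follows from $P_\sigma(z(x))\le\Phi(x)\le P_\sigma(x)$. □

## SHARPNESS OF THE ASSUMPTIONS

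We now show that the fourth-order bound and the bounded region are both needed. Consider the problem

$$\min f(x)\quad\text{s.t.}\quad x_2\ge0,\qquad x\in\mathbb R^2.\tag{15}$$

Fix $R\ge8$ and $0<\beta\le1$. Let $\mathcal F_\beta$ consist of the convex $C^\infty$ functions $f$ on $\mathbb R^2$ for which (15) has a solution of norm at most $R/4$ and

$$\|D^2f\|\le1,\qquad\|D^3f\|\le1,\qquad\|D^3f(x)-D^3f(x')\|\le|x-x'|^\beta.$$

**Definition 1** A *local formula* for $\mathcal F_\beta$, with $d\ge0$ added variables and constant $M\ge1$, assigns to each $f\in\mathcal F_\beta$ a function $\Phi_f:B_{R/2}\times\mathbb R^d\to\mathbb R$ with the following properties.

**(H1)** If $f-\tilde f$ equals a constant $c$ near $x$, then $\Phi_f(x,y)=\Phi_{\tilde f}(x,y)+c$ for all $y$.

**(H2)** $\Phi_f$ is convex and has an $M$-Lipschitz gradient.

**(H3)** For every solution $x^*$ of (15) with $|x^*|\le R/4$, there is $y^*$ with $|y^*|\le MR$ and $\Phi_f(x^*,y^*)=\min\Phi_f=f(x^*)$.

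Such a formula may use all derivatives of $f$ at $x$. No continuity or computability with respect to $f$ is assumed.

**Theorem 4** *(i) If $\beta<1$, there is no local formula for $\mathcal F_\beta$, for any $d$ and $M$.*

*(ii) If $\beta=1$, there is one with $d=0$ and $M=3500(1+R^2)$. Every local formula for $\mathcal F_1$, with any $d$, has $M\ge cR^2/\ln R$, where $c>0$ is an absolute constant.*

*Proof:* Existence in (ii) is Theorem 1 with $C$ the half-plane, $m=1$, $L=K=1$ and $\rho=5(1+R^2)$.

Now suppose that a local formula is given. We compare its values for the objectives $0$ and $\nu x_2$, by changing the gradient in many small steps.

*Choice of parameters.* Put $T=R/8$ and $q(r)=\chi(4r-2)/4$. Then $q$ is convex, $q(r)=0$ for $r\le1/4$, and $q(r)=r-1/2$ for $r\ge3/4$. For $0<\eta\le1/8$, set

$$s=8\eta,\qquad\nu=8M\eta,\qquad N=\Big\lceil\frac{8M}{c_0\eta^{1+\beta}}\Big\rceil,\qquad\delta=\frac\nu N,\qquad q_\eta(r)=\delta\eta\,q(r/\eta).$$

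Then $\delta\le c_0\eta^{2+\beta}$. For a small enough absolute constant $c_0\in(0,1]$, every function $q_\eta(w^Tx+r)$ with $|w|\le\sqrt2$ therefore satisfies the derivative bounds of $\mathcal F_\beta$.

For $b\ge0$ and $|t|\le T$, consider the test objectives

$$bx_2,\qquad bx_2+q_\eta(x_1-t+x_2-s),\qquad bx_2+q_\eta(x_1-t+\eta).\tag{16}$$

Each is nonnegative on the half-plane and vanishes at $(-2T,0)$. So each belongs to $\mathcal F_\beta$ and has optimal value $0$.

*A segment of test points.* For $f=\nu x_2$, (H3) gives minimizers $(\pm T,0,y_\pm)$ of $\Phi_f$. Let $y(t)$ be the affine function with $y(\pm T)=y_\pm$. By convexity, $(t,0,y(t))$ is a minimizer for $|t|\le T$. Put $W(t)=(t,s,y(t))$. By (H2),

$$\Phi_{\nu x_2}(W(t))\le Ms^2/2.\tag{17}$$

Define vectors $v_0,\dots,v_{2N}$ by $v_{2i}=(0,i\delta)$ and $v_{2i+1}=(\delta,(i+1)\delta)$. For $|t|\le T$, let

$$U_j(t)=\Phi_f(W(t))-f(t,s),$$

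where $f\in\mathcal F_\beta$ is affine with gradient $v_j$ near $(t,s)$. By (H1), the value does not depend on the choice of $f$. The first or third function in (16) always provides such an $f$.

For these choices $f(t,s)\ge0$. Also, $\Phi_f$ has a minimizer $(-2T,0,y^*)$ of value $0$, whose squared distance from $W(t)$ is at most $9T^2+s^2+4M^2R^2\le5M^2R^2$. Using (H2), (H3) and (17), we get

$$U_j\le3M^3R^2,\qquad U_0\ge0,\qquad U_{2N}\le\frac{Ms^2}2-\nu s=-32M\eta^2.\tag{18}$$

*One step.* Let $|t|\le T/2$ and $j<2N$. Apply midpoint convexity of $\Phi_f$ at $W(t-\eta)$, $W(t)$ and $W(t+\eta)$. Use the second function in (16) when $j$ is even and the third when $j$ is odd, with $b$ the second coordinate of $v_j$. This gives

$$\begin{aligned}U_j(t)&\le\tfrac12U_j(t-\eta)+\tfrac12U_{j+1}(t+\eta)+\tfrac14\delta\eta&&(j\text{ even}),\\ U_j(t)&\le\tfrac12U_{j+1}(t-\eta)+\tfrac12U_j(t+\eta)+\tfrac14\delta\eta&&(j\text{ odd}).\end{aligned}\tag{19}$$

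*Iteration.* Start at $(t,j)=(0,0)$, and let $t$ perform a symmetric random walk with steps $\pm\eta$. Increase $j$ by one after a right step if $j$ is even, and after a left step if $j$ is odd. Each step increases $j$ with probability $1/2$, independently of the past. Stop as soon as $j=2N$, or $|t|>T/2$, or $8N$ steps have been made.

Let $\pi$ be the probability of stopping with $j<2N$. For independent symmetric signs $\xi_i$, the maximal form of Hoeffding's inequality [18] states that

$$\Pr\Big(\max_{k\le k_0}\sum_{i\le k}\xi_i\ge r\Big)\le\exp\Big(-\frac{r^2}{2k_0}\Big)\qquad(r>0).$$

Applying it to the increments of $j$ and to those of $t$ gives

$$\pi\le\exp(-N)+2\exp\Big(-\frac{T^2}{64N\eta^2}\Big).\tag{20}$$

Taking expectations in (19) up to the stopping time, and using (18), we obtain

$$0\le U_0(0)\le-32M\eta^2(1-\pi)+3M^3R^2\pi+2N\delta\eta.$$

Since $2N\delta\eta=16M\eta^2$, it follows that

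$$\pi\ge\frac{4\eta^2}{M^2R^2}.\tag{21}$$

*Conclusion.* Suppose $\beta<1$ and let $\eta\to0$. Then $N$ has order $\eta^{-1-\beta}$, and $N\eta^2$ has order $\eta^{1-\beta}$. The right side of (20) is therefore $o(\eta^2)$, which contradicts (21). This proves (i).

Suppose $\beta=1$. We may assume $M\le R^2$. Take $\eta=1/R$. Then $N\ge8R^2$, so $\exp(-N)\le R^{-8}$, while (21) gives $\pi\ge4R^{-8}$. By (20), $T^2/(64N\eta^2)\le8\ln R$. Since $N\eta^2\le16M/c_0$, we conclude that $M\ge2^{-19}c_0R^2/\ln R$. □

**Remark 2** Suppose that $\Phi_f(x,y)$ depends on $f$ only through the value $f(x)$. Comparing $\nu x_2$ with the constant function $\nu s$ gives $U_{2N}=U_0$, which contradicts (18). Thus no local formula is simple, even for affine objectives. Theorem 4 makes no claim about formulas that read the data at several points.

## EXAMPLES

**Example 1** For $\min f(x)$ subject to $x\ge0$, take $C=\mathbb R^n_+$ and $m=1$. Then (6) becomes

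$$\Phi(x)=f(x)-\frac{\gamma(x)}2|\nabla f(x)|^2+\frac{|\max(0,\gamma(x)\nabla f(x)-x)|^2}{2\gamma(x)},\qquad\gamma(x)=\frac{1-|x|^2/R^2}{4\rho},$$

where the maximum is taken componentwise. This is (3) with a concave step size in place of a constant one. Under (A1)–(A3), that change alone makes it convex.

**Example 2** Consider $\min\, x+x^4$ subject to $x\ge-1/2$, whose solution is $x^*=-1/2$. Take $C=[-1/2,\infty)$.

First replace $\omega$ by $1$, and let $\rho\ge1$. For $0<x<1/(2\rho)$, the bound is inactive in (6), so $\Phi=f-(f')^2/(8\rho)$. On that interval,

$$\Phi''(x)=12x^2-\frac{144x^4+24x(1+4x^3)}{4\rho}<12x\Big(x-\frac1{2\rho}\Big)<0.$$

No increase of $\rho$ restores convexity.

Now keep the weight $\omega$ and take $R=2$. Then $L=192$ and $K=24$. By Theorem 1, $\Phi$ is convex and exact on $(-2,2)$ for every $\rho\ge1440$.

**Example 3** Consider $\min x_2$ subject to $x_1^4\le x_2$ and $x_1^6\le x_2$. At the solution $0$, the two constraint gradients coincide, the multipliers are not unique, and the Hessian of the Lagrangian vanishes. Every multiplier has $\|\lambda\|_1=1$. Theorems 1 and 2 apply for every $R>0$, every $\sigma>1$, and every $\rho$ satisfying (A3).

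## REFERENCES

1. Han SP, Mangasarian OL (1979) Exact penalty functions in nonlinear programming. *Math Program* **17**, 251–69.
2. Bertsekas DP (1975) Necessary and sufficient conditions for a penalty method to be exact. *Math Program* **9**, 87–99.
3. Huyer W, Neumaier A (2003) A new exact penalty function. *SIAM J Optim* **13**, 1141–58.
4. Ma C (2018) A new exact penalty function method for nonlinear programming problems. *ScienceAsia* **44**, 268–76.
5. Dolgopolik MV (2016) Smooth exact penalty functions II: a reduction to standard exact penalty functions. *Optim Lett* **10**, 1541–60. arXiv:1801.07769.
6. Patrinos P, Bemporad A (2013) Proximal Newton methods for convex composite optimization. In: *Proc 52nd IEEE Conference on Decision and Control*, 2358–63.
7. Stella L, Themelis A, Patrinos P (2017) Forward–backward quasi-Newton methods for nonsmooth optimization problems. *Comput Optim Appl* **67**, 443–87.
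8. Fletcher R (1973) An exact penalty function for nonlinear programming with inequalities. *Math Program* **5**, 129–50.
9. Glad T, Polak E (1979) A multiplier method with automatic limitation of penalty growth. *Math Program* **17**, 140–55.
10. Di Pillo G, Grippo L (1989) Exact penalty functions in constrained optimization. *SIAM J Control Optim* **27**, 1333–60.
11. Estrin R, Friedlander MP, Orban D, Saunders MA (2020) Implementing a smooth exact penalty function for general constrained nonlinear optimization. *SIAM J Sci Comput* **42**, A1836–59. arXiv:1912.02093.
12. Xiao N, Tang T, Wang S, Toh KC (2025) An exact penalty approach for equality constrained optimization over a convex set. arXiv:2505.02495.
13. Moreau JJ (1965) Proximité et dualité dans un espace hilbertien. *Bull Soc Math France* **93**, 273–99.
14. Nesterov Y (2005) Smooth minimization of non-smooth functions. *Math Program* **103**, 127–52.
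15. Glaeser G (1963) Racine carrée d'une fonction différentiable. *Ann Inst Fourier* **13**, 203–10.
16. Nesterov Y (2021) Implementable tensor methods in unconstrained convex optimization. *Math Program* **186**, 157–83.
17. Beck A, Teboulle M (2009) A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J Imaging Sci* **2**, 183–202.
18. Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J Amer Statist Assoc* **58**, 13–30.
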